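# A SHORT CONVERGENCE PROOF FOR THE LAGRANGIAN PENALTY FUNCTION METHOD OF MUU AND OETTLI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simpler proof is given for the convergence theorem of Muu and Oettli on an adaptive, inexact penalty method for coercive monotone variational inequalities in reflexive Banach spaces. Algorithm, assumptions and conclusion are unchanged: the iterates are bounded, and their weak cluster points are solutions, provided the penalty function vanishes on the penalized solutions at the critical parameter whenever that parameter is positive and finite. The proof compares inexact solutions only with exact ones. It needs a single boundedness argument and no perturbation analysis of the critical parameter.

**Key words.** Variational inequality, reward-penalty function, bisection, inexact solution, Minty's argument.

## 1. Introduction.

Classical penalty methods enforce a constraint by driving a parameter to the end of its range. If the penalty function may be negative on the feasible set, then it behaves like the constraint term of a Lagrangian, and the right parameter is instead a critical value $\tau\in[0,\infty]$ which has to be located. Such functions go back to Muu [6]. Muu and Oettli [7] applied them to the problem

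$$x^*\in C,\qquad f(x^*,x)\ge 0\quad\forall x\in C, \tag{P}$$

with $C$ closed and convex and $f$ monotone. This format covers monotone operator inequalities and complementarity problems, convex programs, and convex-concave saddle point problems. Their algorithm searches for $\tau$ by doubling and bisection, solving each subproblem inexactly. Its convergence is their main result [7, Theorem 3.1].

The proof in [7] uses five lemmata and two claims. It brackets a perturbed critical value $t(\epsilon)$ and shows by weak compactness that $t(\epsilon)\to\tau$. It then treats four cases, each with its own boundedness argument and passage to the limit.

The proof below is simpler in three respects.

- We compare the bisection intervals directly with $\tau$. The function $t(\epsilon)$ and its continuity theory are not needed.
- We observe that either the parameters $t_k$ stay away from zero, or the penalty $p(x^k)$ is nonnegative at every iterate. A single lower estimate by $p(x^k)/t_k$ then gives both boundedness and optimality.
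- We show that each bisection step is a contraction, which replaces the inductive estimate of the interval lengths.

Two ideas are retained from [7], and both are proved here in the form needed. One is the comparison inequality (2.1), a special case of [7, Lemma 2.3] and a version of Le Châtelier's principle [3]; comparison with an exact solution is already used in [7] for the case $\tau=0$. The other is the segment argument of Minty [5], see also [2]. Apart from textbook functional analysis, we quote only the classical existence theorem which [7] also quotes to make the algorithm well defined.

We know of no other proof of the theorem, so our comparison is with [7]. A related adaptive scheme is the subject of [8], whose text was not available to us. For a recent use of bisection on a scalar multiplier in optimization see [4].

Section 2 contains the setting and two lemmata. The algorithm and the convergence proof follow in Section 3, and Section 4 comments on the assumptions.

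## 2. Problem Statement and Two Lemmata.

The real Banach space $X$ is reflexive and carries its weak topology. The sets $C\subset M\subset X$ are nonempty, closed and convex. We are given $f:M\times M\to\mathbb R$ and $p:M\to\mathbb R$ with

$$C=\{x\in M: p(x)\le 0\}.$$

The standing *assumptions* are those of [7]:

- (i) For all $x,y\in M$: $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ (monotonicity); $f(x,\cdot)$ is convex and lower semicontinuous; and $\limsup_{\lambda\searrow0}f(\lambda x+(1-\lambda)y,x)\le f(y,x)$ (radial continuity). Moreover, for some $a\in C$, $f(x,a)\to-\infty$ as $\|x\|\to\infty$ in $M$ (coercivity).
- (ii) The function $p$ is convex and lower semicontinuous, and $\inf_C p>-\infty$.

As $p>0$ outside $C$, we also have $\inf_M p>-\infty$. For $\delta\ge0$ and $t>0$ put

$$S(\delta,t):=\{z\in M:\ tf(z,x)+p(x)-p(z)\ge-\delta\quad\forall x\in M\}.$$

These sets increase with $\delta$. The existence theorem mentioned above reads as follows [1], [9]: *if $h:M\times M\to\mathbb R$ satisfies (i), then some $y\in M$ has $h(y,x)\ge0$ for all $x\in M$.* By (ii) it applies to $h(y,x):=tf(y,x)+p(x)-p(y)$, so $S(0,t)\ne\emptyset$ for every $t>0$. The critical parameter, denoted by $t(0)$ in [7], is

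$$\tau:=\sup\big(\{0\}\cup\{s>0: S(0,s)\cap C\neq\emptyset\}\big)\in[0,\infty].$$

The first lemma relates inexact solutions to $\tau$.

**Lemma 2.1.**

- (a) If $z\in S(\delta,t)$, $0<\xi<1$ and $p(z)>\delta/\xi$, then $\tau\le t/(1-\xi)$.
- (b) If $z^n\in S(\delta_n,t_n)$, $p(z^n)\le\delta_n$ and $\delta_n\to0$, then $\limsup t_n\le\tau$.
- (c) If $\tau=0$, then $p\ge0$ on every set $S(\delta,t)$.

**Proof.** For $z\in S(\delta,t)$ and $y\in S(0,s)$ we have

$$s\,[\,tf(z,y)+p(y)-p(z)\,]+t\,[\,sf(y,z)+p(z)-p(y)\,]\ge-s\delta,$$

and therefore, by monotonicity,

$$(t-s)\,(p(y)-p(z))\le s\delta. \tag{2.1}$$

Each assertion comes from dividing (2.1) by the difference of the penalties.

(a) Suppose $y\in S(0,s)\cap C$. Then $p(z)-p(y)>\delta/\xi$, so $s-t\le s\xi$, that is, $s\le t/(1-\xi)$. Take the supremum over all such $s$.

(b) We may assume $\tau<\infty$. Let $s>\tau$ and $y\in S(0,s)$, so that $p(y)>0$. For large $n$ we have $p(y)-p(z^n)\ge p(y)/2$, hence $t_n\le s+2s\delta_n/p(y)$. Thus $\limsup t_n\le s$ for every $s>\tau$.

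(c) Suppose $z\in S(\delta,t)$ and $p(z)<0$. For any $s>0$ choose $y\in S(0,s)$. Then $p(y)>0$, hence $t\le s+s\delta/|p(z)|$. Letting $s\searrow0$ contradicts $t>0$. Q.E.D.

The second lemma is Minty's argument, stated for sequences.

**Lemma 2.2.** Let $D\subset M$ be convex and let $q:M\to\mathbb R$ be convex and lower semicontinuous. Suppose that $z^n\in M$ converges weakly to $z\in D$, that $0\le s_n\to s<\infty$, and that

$$\liminf_{n\to\infty}\,[\,s_nf(z^n,x)+q(x)-q(z^n)\,]\ge0\quad\forall x\in D.$$

Then $sf(z,x)+q(x)-q(z)\ge0$ for all $x\in D$.

**Proof.** Monotonicity gives $\limsup\,[s_nf(w,z^n)+q(z^n)]\le q(w)$ for $w\in D$. By lower semicontinuity,

$$sf(w,z)+q(z)\le q(w)\quad\forall w\in D.$$

Fix $x\in D$ and take $w=\lambda x+(1-\lambda)z$ with $0<\lambda<1$. The convex function $sf(w,\cdot)+q(\cdot)$ equals $q(w)$ at $w$ and is at most $q(w)$ at $z$. Hence it is at least $q(w)$ at $x$:

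$$sf(w,x)+q(x)\ge q(w).$$

Now let $\lambda\searrow0$, using radial continuity on the left and lower semicontinuity on the right. Q.E.D.

## 3. The Algorithm and its Convergence.

We restate the algorithm of [7], writing the inner loop with running variables $A,B$.

**Algorithm.** The data are a constant $c\ge4$ and positive sequences $\{\epsilon_k\}$, $\{\xi_k\}$ with $\xi_k<1/2$, such that $\epsilon_k$, $\xi_k$ and $\epsilon_k/\xi_k$ decrease to $0$.

*Step 1.* Start with $k=1$ and any $t_1>0$.

*Step 2.* Pick any $x^k\in S(\epsilon_k,t_k)$.

- 2a) If $p(x^k)\le2\epsilon_k/\xi_k$, put $t_{k+1}:=2t_k$ and repeat Step 2 with $k+1$ in place of $k$.
- 2b) Otherwise put $B_{k+1}:=t_k/(1-\xi_k)$ and enter Step 3 with $k+1$ in place of $k$.

*Step 3.* Put $A:=0$, $B:=B_k$.

*Step 4.* Put $t:=(A+B)/2$, pick any $z\in S(\epsilon_k\min\{1,t\},t)$, and follow the first rule that applies.

- 4a) If $B-A\le c\xi_kB_k$ (Clause 1) or $\epsilon_k<p(z)\le2\epsilon_k/\xi_k$ (Clause 2), put $x^k:=z$, $t_k:=t$, $B_{k+1}:=B$, and return to Step 3 with $k+1$ in place of $k$.
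- 4b) If $p(z)\le\epsilon_k$, put $A:=t$ and repeat Step 4.
- 4c) If $p(z)>2\epsilon_k/\xi_k$, put $B:=t/(1-\xi_k)$ and repeat Step 4.

Step 2 is the *first phase*, which may last forever. Steps 3 and 4 form the *second phase*.

**Claim.** Every iteration $k$ of the second phase ends after finitely many passes through Step 4, and $\tau\le B_{k+1}\le B_k<\infty$. Along any infinite set of iterations ending with Clause 1 we have $t_k\to\tau$.

**Proof.** Consider a pass which starts with $0\le A<B\le B_k$, as the first one does, and in which 4a) does not apply. The length $d:=B-A$ then satisfies $d>4\xi_kB_k\ge4\xi_kt$. The new length is $d/2$ under 4b), and under 4c) it is

$$\frac d2+\frac{\xi_kt}{1-\xi_k}\ \le\ \theta_kd,\qquad\text{where }\ \theta_k:=\frac12+\frac1{4(1-\xi_k)}<1.$$

Only one endpoint moves, so the new interval lies in the old one and $0\le A<B\le B_k$ persists. The lengths decrease geometrically, so 4a) must eventually apply, and $B_{k+1}\le B_k$. Every value of $B$ originates from 2b) or 4c), and is therefore at least $\tau$ by Lemma 2.1(a).

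Let $A_k$ be the final value of $A$ in iteration $k$. If $A_k>0$, then it was assigned by 4b), so $S(\epsilon_k,A_k)$ contains a point with $p\le\epsilon_k$. Lemma 2.1(b) yields $\limsup A_k\le\tau$, whereas $B_{k+1}\ge\tau$. Under Clause 1 we have $B_{k+1}-A_k\le c\xi_kB_k\to0$, so the midpoint $t_k$ of $[A_k,B_{k+1}]$ tends to $\tau$. Q.E.D.

In particular the algorithm always produces an infinite sequence $\{x^k\}$.

**Theorem 3.1** (Muu and Oettli [7]). Under (i) and (ii), every sequence $\{x^k\}$ produced by the algorithm is bounded. Each of its weak cluster points solves $(P)$, provided that

$$0<\tau<\infty\ \Longrightarrow\ p=0\ \text{ on }S(0,\tau). \tag{3.1}$$

**Proof.** If the first phase ends, we discard its finitely many iterates. Thus all iterates belong to the same phase.

1\. *Boundedness.* We have $x^k\in S(\delta_k,t_k)$, where $\delta_k:=\epsilon_k$ in the first phase and $\delta_k:=\epsilon_k\min\{1,t_k\}$ in the second. In both phases $\delta_k\to0$ and $\delta_k/t_k\to0$. Since $p\le0$ on $C$,

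$$f(x^k,x)\ \ge\ \frac{p(x^k)}{t_k}-\frac{\delta_k}{t_k}\qquad\forall x\in C. \tag{3.2}$$

In the first phase $t_k\ge t_1$, and in the second $t_k\ge B_{k+1}/2\ge\tau/2$. So either $\inf t_k>0$, or else $\tau=0$ and all $p(x^k)\ge0$ by Lemma 2.1(c). As $\inf_Mp>-\infty$, the right side of (3.2) is bounded below in either event. Taking $x=a$, coercivity shows that $\{x^k\}$ is bounded.

2\. *Cluster points.* Let $x^*\in M$ be a weak cluster point. The closed linear span of the iterates is separable and reflexive, so its bounded sets are weakly metrizable. Hence $x^*$ is the weak limit of a subsequence. We may assume that its members all come from 2a), all from Clause 2, or all from Clause 1. Limits are now taken along this subsequence. It suffices to show

$$p(x^*)\le0\qquad\text{and}\qquad\liminf\,p(x^k)/t_k\ge0. \tag{3.3}$$

Indeed, then $x^*\in C$, and (3.2) gives $\liminf f(x^k,x)\ge0$ for all $x\in C$. By Lemma 2.2 with $D=C$, $q=0$, $s_n=1$, the point $x^*$ solves $(P)$.

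Under 2a) or Clause 2 we have $p(x^k)\le2\epsilon_k/\xi_k\to0$, so $p(x^*)\le0$ by lower semicontinuity. The second part of (3.3) holds under 2a) because $t_k\to\infty$ and $p$ is bounded below. It holds under Clause 2 because $p(x^k)>0$.

Under Clause 1 the Claim gives $t_k\to\tau<\infty$, and Lemma 2.2 with $D=M$, $q=p$ yields

$$\tau f(x^*,x)+p(x)-p(x^*)\ge0\quad\forall x\in M.$$

If $\tau=0$, this gives $p(x^*)\le p(a)\le0$, while $p(x^k)\ge0$ by Lemma 2.1(c). If $\tau>0$, it says that $x^*\in S(0,\tau)$, so (3.1) gives $0=p(x^*)\le\liminf p(x^k)$, while $t_k\to\tau>0$. In both cases (3.3) follows. Q.E.D.

## 4. Remarks on the Assumptions.

The proof uses only that $\epsilon_k$, $\xi_k$ and $\epsilon_k/\xi_k$ tend to zero, and never that they do so monotonically. Theorem 3.1 therefore remains valid without that monotonicity.

Condition (3.1) is used only in the last case of the proof, but it cannot be omitted. Take $X=\mathbb R$, $M=[-1,1]$, $C=[-1,0]$, $p(x)=x$ and $f(y,x)=y-x$. Then (i) and (ii) hold, and $0$ is the only solution of $(P)$. Since

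$$tf(z,x)+p(x)-p(z)=(1-t)(x-z),$$

the set $S(0,t)$ equals $\{-1\}$, $M$ or $\{1\}$ according as $t<1$, $t=1$ or $t>1$. Hence $\tau=1$ and (3.1) fails. The algorithm may select $-1$ whenever $t\le1$ and $1$ whenever $t>1$. In that run no cluster point solves $(P)$.
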